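# THE COST OF SCORING MODELS ONE AT A TIME WITH COMPLEX SURVEY DATA

Claude

*Autonomous unpublished manuscript*

The design-based AIC of Lumley and Scott is computed from one model at a time, but their design-based BIC needs a maximal model. We find what is lost by doing without one. We consider regression models with strictly concave log-likelihoods, fitted to finite-valued data from stratified samples of independent clusters, and we require consistency even under misspecification. Among consistent criteria that use only a model's own variables and the design information, the weighted log-likelihood has the best error exponent for choosing a true model over a false one, in every such population. For two models of equal size, in the limit of weak effects and small error probabilities, the best of these criteria needs up to $(1+\kappa)/2$ times as many clusters as the design-based BIC. Here $\kappa$ is the ratio of the largest to the smallest generalized design effect. The factor is attained in a cluster sample and in a case–control study.

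KEY WORDS: AIC; BIC; Design effect; Error exponent; Lower bound; Pseudo-likelihood.

## 1. INTRODUCTION

Much of the convenience of AIC and BIC comes from the fact that each fitted model gets its own number. An analyst can fit a new model, with variables that nobody had thought of earlier, and compare it with the old ones without refitting them.

The survey criteria of Lumley and Scott (2015) keep only part of this convenience. Their dAIC is a penalized weighted log-likelihood. Their dBIC is built from Wald statistics in a maximal model that contains all the candidates, and they point out that this limits its purpose. Fabrizi and Lahiri (2007) had given the one-parameter case. The criterion $\mathrm{BIC}_n$ of Xu, Chen, and Mantel (2013) needs no maximal model, but it ignores design effects. It is natural to ask whether a better design correction could give the performance of dBIC one model at a time.

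In this paper, we show that it cannot, as long as the criterion is to remain consistent under misspecification. In the setting of section 2, we allow a model's score to be any function of its own variables, the weights, and the stratum and cluster labels. We prove that a consistent score of this kind must rank even pairs of false models by Kullback–Leibler divergence. This gives an attainable lower bound on the exponential order of its error probability in each population. We then find, for weak effects and models of equal size, the exact worst-case ratio between the error exponent of dBIC and this bound. The ratio grows linearly with the spread of the design effects.

Earlier results run from the criterion to its properties. Penalized likelihoods select by Kullback–Leibler divergence (Sin and White 1996), their penalties can be adjusted for misspecification (Lv and Liu 2014), and no penalty is needed to separate a true model from a false one (Tsao 2026). Li, Liu, and Ying (2018) find the error exponent of the likelihood-ratio test between separate parametric families. Our ranking result is a converse. In spirit it is closer to Csiszár's (1991) derivation of least squares and maximum entropy from axioms, although we assume only statistical consistency. The passage from consistency to an exponent bound is the standard change of measure, used for order estimation by Finesso, Liu, and Narayan (1996). We know of no earlier lower bound for the class of criteria considered here.

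## 2. BASIC SETUP

There are $H$ strata, and $n_h=a_hn$ primary sampling units (PSUs) are drawn from stratum $h$. The $a_h>0$ are fixed and sum to one, so $n$ counts PSUs. The record $r$ of a PSU lists the weight $w_j>0$, response $y_j$, and covariates $x_j$ of each unit observed in it. Records are independent, with distribution $P_h$ in stratum $h$. We write $P=(P_1,\dots,P_H)$ and $\widehat P$ for its empirical version. Up to a constant factor, the population mean of $f(y,x)$ is

$$\langle f\rangle_P=\sum_h a_h\sum_r P_h(r)\sum_{j\in r}w_jf(y_j,x_j). \tag{1}$$

Let $\rho(y,t)$ be the log-likelihood of a unit whose linear predictor is $t$. We assume that, as a function of $t$, it is bounded above and has a continuous, strictly negative second derivative. Least squares, logistic regression, and Poisson regression all qualify.

We call $P$ *admissible* if each $P_h$ has finite support and, for every covariate value $x_0$ that occurs, $\langle\rho(y,t)1\{x=x_0\}\rangle_P\to-\infty$ as $|t|\to\infty$. The second condition depends only on the support. It is automatic for least squares, and for logistic regression it says that both outcomes are possible at each $x_0$. We regard every admissible $P$ as a possible survey. In our examples the weights are constant within strata, and changing $P$ simply changes the population.

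A model $A$ is a finite list of covariates together with an intercept. Put

$$\ell_P(\eta)=\langle\rho(y,\eta(x))\rangle_P,\qquad L_A(P)=\sup_{\eta\in\operatorname{span}A}\ell_P(\eta).$$

A larger $L_A$ means a smaller Kullback–Leibler divergence from the population. We do not assume that any model describes the distribution of $y$ correctly. We say that $A$ is *true* and $B$ is *false*, and write $A\to B$, when

$$L_A(P)=L_{A\cup B}(P)>L_B(P).$$

Thus the best fit in the combined model satisfies the restrictions that define $A$ and violates those that define $B$.

A criterion $C$ is *stand-alone* if $C(A)$ is a real-valued function of the sample that remains after all covariates outside $A$ are deleted. Smaller values are preferred. It is *consistent* if, for every admissible $P$,

$$A\to B\quad\text{implies}\quad \Pr\nolimits_P\{C(A)<C(B)\}\to1. \tag{2}$$

For a stand-alone criterion it is enough to require (2) when $A\cup B$ contains all the recorded covariates, since deleting the others changes neither score. No rate or uniformity is required. Both dAIC and $\mathrm{BIC}_n$ satisfy (2). So does any stand-alone criterion that is consistent for nested models in the usual BIC sense, as we see by comparing $A$ and $B$ with $A\cup B$.

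## 3. MODEL-SELECTION CRITERIA

### 3.1 Stand-alone criteria

Condition (2) appears to leave us free to rank two false models as we like. In fact it determines the ranking. For every consistent stand-alone criterion and every admissible $P$,

$$L_A(P)>L_B(P)\quad\text{implies}\quad \Pr\nolimits_P\{C(A)<C(B)\}\to1. \tag{3}$$

The reason is that there is always a finite chain

$$A\to A_1\to\cdots\to A_k\to B$$

in which each model is true when compared with the next. Each intermediate model has a single covariate, formed from the original covariates and two independent random signs. The analyst need never fit these models, because the scores of $A$ and $B$ are the same whether or not they are fitted. Theorem 1 in the appendix gives the construction. It adapts the familiar observation, which underlies the quantum Zeno effect, that many projections through small angles can turn a vector while hardly shortening it.

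Now suppose that $A\to B$, and define the error exponent

$$e(C,P)=\limsup_{n\to\infty}-\frac1n\log\Pr\nolimits_P\{C(B)<C(A)\}.$$

Ties are not counted as errors. When the limit exists, about $\log(1/\alpha)/e$ PSUs are needed to reach a small error probability $\alpha$. Write $KL(Q,P)=\sum_ha_h\sum_rQ_h(r)\log\{Q_h(r)/P_h(r)\}$. Theorem 2 shows that every consistent stand-alone criterion satisfies

$$e(C,P)\le E(P)=\inf\{KL(Q,P):L_B(Q)>L_A(Q)\}. \tag{4}$$

Equality holds for the unpenalized weighted log-likelihood, $C(A)=-L_A(\widehat P)$. The bound applies separately at each $P$, so a design correction cannot even gain in one population by losing efficiency in another.

### 3.2 dBIC

Let $A$ and $B$ be subsets of a maximal model $M$ whose columns are linearly independent, and suppose that neither contains the other. Recall that

$$\mathrm{dBIC}_A=W_A-(p_M-p_A)\log n_A^*,$$

where $W_A$ is the design-based Wald statistic for the coefficients that $A$ omits from $M$, $p_A$ and $p_M$ count parameters, and $n_A^*$ is an effective sample size. This criterion is not stand-alone, so (4) does not apply to it.

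We make the comparison when the effects that distinguish the models are weak. Let $\theta(P)$ contain the coefficients, in the best fit of $M$, of the covariates outside $A\cap B$. The two models correspond to subspaces $\mathcal A$ and $\mathcal B$ of values of $\theta$, with $\mathcal A\cap\mathcal B=\{0\}$. Fix an admissible $P_0$ with $\theta(P_0)=0$. The shared covariates may have effects of any size.

At $P_0$, let $V$ be the sandwich covariance matrix of $\sqrt n\,\widehat\theta$, which we assume is nonsingular. Let $J$ be the information matrix for $\theta$ after the shared coefficients are profiled out. The eigenvalues of $JV$ are proportional to the generalized design effects (Rao and Scott 1984). Let $\kappa$ be the largest divided by the smallest.

By the *weak-effect limit* we mean that $P\to P_0$, with the same support as $P_0$ and with $\mu=\theta(P)\in\mathcal A\setminus\{0\}$. Exponents are computed at each fixed $P$ before this limit is taken. The strength of the signal is

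$$S=\min_{\nu\in\mathcal B}(\mu-\nu)^TV^{-1}(\mu-\nu),$$

so that $nS$ approximates $W_B$. Theorem 3 shows that, in this limit,

$$e(\mathrm{dAIC},P)\sim e(\mathrm{BIC}_n,P)\sim E(P). \tag{5}$$

Thus the existing stand-alone criteria are already optimal in their class. It also shows that

$$\frac{e(\mathrm{dBIC},P)}S\ge\frac18-o(1),\qquad \frac{\kappa}{2(1+\kappa)^2}-o(1)\le\frac{E(P)}S\le\frac12+o(1). \tag{6}$$

If $A$ and $B$ have the same number of parameters, then

$$\frac14-o(1)\le\frac{e(\mathrm{dBIC},P)}{E(P)}\le\frac{1+\kappa}2+o(1). \tag{7}$$

For every $\kappa>1$, the upper bound in (7) and the lower bound for $E(P)$ in (6) are attained. Moreover, no selection rule of any kind can guarantee a constant larger than the $1/8$ achieved by dBIC (Theorem 4). In terms of sample size, dBIC never needs more than four times as many PSUs as a consistent stand-alone criterion, while the best such criterion can need $(1+\kappa)/2$ times as many as dBIC.

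## 4. EXAMPLES

We give two examples in which the upper bound in (7) is attained. The design effects are spread by clustering in the first and by unequal weights in the second.

### 4.1 A cluster sample

Take one stratum, with $m$ units of weight $1/m$ in each PSU, and fit by least squares. Let $u$ be a random sign drawn for each unit, and let $v$ be a random sign shared by the whole PSU. The errors are $\epsilon_j=\sqrt\tau\,\sigma_0+\sqrt{1-\tau}\,\sigma_j$, where $0\le\tau<1$, $\sigma_0$ is a PSU-level sign, and the $\sigma_j$ are unit-level signs. All signs are independent and symmetric. Under $P_0$, let $y=\epsilon$. Then

$$J=I,\qquad V=m^{-1}\operatorname{diag}(1,\kappa),\qquad \kappa=1+(m-1)\tau.$$

Suppose that $A=\{u\}$ is true and $B=\{v\}$ is false. In the weak-effect limit,

$$e(\mathrm{dBIC},P)\sim\frac S4,\qquad E(P)\sim\frac{S}{2(1+\kappa)}.$$

With $m=101$ and $\tau=0.1$, we have $\kappa=11$. Every consistent stand-alone criterion then needs at least six times as many PSUs as dBIC in this limit.

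### 4.2 A case–control study

Take cases and controls as the strata, with weights $w_1$ and $w_0$, and fit logistic regressions. Both models adjust for membership of two groups with disease risks $p_1<p_2$. Model $A$ adds the effect of an exposure in the first group, and model $B$ adds its effect in the second. Under $P_0$, the exposure is a symmetric sign independent of group and disease.

If $\pi_g$ is the weighted size of group $g$, the information for its exposure effect is $\pi_gp_g(1-p_g)$. The variance of the score is $\pi_g\{w_1p_g(1-p_g)^2+w_0(1-p_g)p_g^2\}$. Both $J$ and $V$ are diagonal, and

$$JV=\operatorname{diag}\{w_1(1-p_g)+w_0p_g\}.$$

When $w_0>w_1$, rescaling the coefficients gives the configuration of section 4.1. Take $w_0/w_1=441$, as in the study analyzed by Lumley and Scott (2015), and illustrative risks $p_1=0.0001$ and $p_2=0.02$. Then $\kappa\approx9.4$, and the sample-size factor is about $5.2$.

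### 4.3 Alternatives

An obvious way to try to avoid the loss in section 4.1 is to score each model by the Wald statistic for its own slope, preferring large values. This is stand-alone, and to first order it reproduces dBIC for the pair $\{u\},\{v\}$. By (4), it must be inconsistent.

Table 1 shows where it fails. Let $y=t(u+2v)+\epsilon$ with $t\ne0$, and let $\xi$ be another independent unit-level sign. The population residual from each row is orthogonal to the covariate in the next, so the rows form a chain from $\{v\}$ to $\{u\}$.

**Table 1. A Chain of One-Covariate Models, Each True When Compared with the Next**

| Covariate | Explained variance$/t^2$ | Own Wald statistic$/(nmt^2)$ |
|---|---|---|
| $v$ | 4 | 0.364 |
| $5v+\sqrt5\,\xi$ | 10/3 | 0.357 |
| $u+2v+\sqrt5\,\xi$ | 5/2 | 0.500 |
| $3u+v+\sqrt5\,\xi$ | 5/3 | 1.000 |
| $u$ | 1 | 1.000 |

NOTE: The last column gives limits as $n\to\infty$ and then $t\to0$, with $\kappa=11$.

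The proposed score prefers the third row to the second, and the fourth to the third. In both cases it chooses the false model.

Now apply dBIC to each pair, with the union of the pair as the maximal model. With probability tending to one, it prefers each row to the next. If $\kappa>4$, it also prefers the last row to the first, since $W_{\{u\}}\sim4nmt^2/\kappa$ and $W_{\{v\}}\sim nmt^2$. These five preferences form a cycle, so no assignment of one number to each model can reproduce them.

## 5. DISCUSSION

The maximal model lets dBIC discount an apparent improvement in fit when the design measures that improvement badly. A consistent stand-alone criterion cannot do this, because (3) forces it to respect every real improvement in fit. The same fact has a cost for dBIC: when both candidates are false, it can settle on the one with the larger Kullback–Leibler divergence, as it does in section 4.3. The choice between the criteria therefore depends on whether the aim is the best approximation or the identification of zero coefficients. For the second aim, the relevant feature of the design is the spread of the design effects. If they are all equal, however large, the two approaches have the same weak-effect exponent.

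Our results concern the choice between a true and a false model, and say nothing about the best penalty for choosing between two true ones. They assume finite-valued data and an increasing number of independent PSUs. They also use consistency under misspecification in an essential way. They do not cover methods whose consistency relies on a correct regression model, such as unweighted logistic regression for case–control data (Prentice and Pyke 1979).

## Appendix A: Asymptotics

All distributions $Q$ below are supported within the support of $P$. We use two standard results.

**R1.** For any set $\mathcal Q$ of distributions,
$$\Pr\nolimits_P(\widehat P\in\mathcal Q)\le(n+1)^R\exp\{-n\inf_{Q\in\mathcal Q}KL(Q,P)\},$$
where $R$ is the total number of support points. This is the method of types (Cover and Thomas 2006, Ch. 11), applied in each stratum.

**R2.** If events $G_n$ satisfy $\Pr_Q(G_n)\ge1/2$ along a sequence of values of $n$, then $\Pr_P(G_n)\ge\exp\{-nKL(Q,P)-o(n)\}$ along that sequence. To see this, intersect $G_n$ with the event that the log-likelihood ratio is at most $n\{KL(Q,P)+\varepsilon\}$, whose $Q$-probability tends to one.

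### A.1 Stand-alone criteria

Fix an admissible $P$, and attach two independent symmetric signs $\xi,\xi'$ to every unit. The enlarged survey is admissible. Functions of $(x,\xi,\xi')$ form a finite-dimensional space. On this space $\ell=\ell_P$ has a continuous negative definite Hessian, and the sets $\{\ell\ge c\}$ are compact. Each model $A$ therefore has a unique best predictor $\eta_A$.

Write $\ell'(\eta)f=\langle\rho'(y,\eta)f\rangle_P$. A predictor in $\operatorname{span}A$ is the best one exactly when $\ell'(\eta)$ vanishes on $\operatorname{span}A$. Hence $A\to B$ exactly when $\ell'(\eta_A)$ vanishes on the covariates of $B$ and $\eta_A\notin\operatorname{span}B$.

If $\eta$ does not involve $\xi$, then independence and strict concavity give

$$\ell'(\eta)\xi=0,\qquad \ell(\eta+s\xi)<\ell(\eta)\quad(s\ne0). \tag{8}$$

Let $[z]$ be the model with the single covariate $z$, and let $L[z]$ be its maximized value. Let $\eta_\varnothing$ and $L_\varnothing$ refer to the intercept-only model.

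**Lemma 1.** Suppose that $z$ does not involve $\xi$ and that $L[z]>L_\varnothing$. Let $\eta^s$ be the best predictor in $[z+s\xi]$.

(i) The predictor $\eta^s$ is continuously differentiable in $(z,s)$, and it depends on $\xi$ when $s>0$.

(ii) The derivative of $L[z+s\xi]$ is negative for $s>0$, and $\eta^s\to\eta_\varnothing$ as $s\to\infty$.

(iii) If $A$ does not involve $\xi$ and $z\in\operatorname{span}A$, then $A\to[z+s\xi]$ for all $s>0$.

The same statements hold with $\xi'$ in place of $\xi$.

*Proof.* Write $\eta^s=\alpha+\beta(z+s\xi)$. Since $z$ is not constant, the implicit function theorem gives differentiability. By (8), $\ell'(\eta_\varnothing)(z+s\xi)=\ell'(\eta_\varnothing)z\ne0$, so $\beta\ne0$. This proves (i).

The derivative in (ii) is

$$\beta\,\ell'(\eta^s)\xi=\frac\beta2\big\langle\rho'(y,\alpha+\beta z+\beta s)-\rho'(y,\alpha+\beta z-\beta s)\big\rangle_P,$$

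which is negative because $\rho'$ is strictly decreasing. All the $\eta^s$ lie in the compact set $\{\ell\ge L_\varnothing\}$, so $\beta s$ is bounded and $\beta\to0$. Every limit point has the form $\alpha+\gamma\xi$ and has $\ell\ge L_\varnothing$. By (8), it must be $\eta_\varnothing$.

Finally, $\ell'(\eta_A)(z+s\xi)=0$ and $L[z+s\xi]<L[z]\le L_A$, which gives (iii). ∎

**Lemma 2.** Suppose that $z$ and $\tilde z$ do not involve $\xi'$, and that $L[z]$ and $L[\tilde z]$ exceed $L_\varnothing$. Let $\eta$ and $\tilde\eta$ be the best predictors in $[z]$ and $[\tilde z]$. If $\ell'(\eta)\tilde\eta<0$, then $[z]\to[z+s\xi']\to[\tilde z]$ for some $s>0$.

*Proof.* Let $\eta^s$ be the best predictor in $[z+s\xi']$. The continuous function $s\mapsto\ell'(\eta^s)\tilde\eta$ is negative at zero. By Lemma 1 and concavity, its limit at infinity is

$$\ell'(\eta_\varnothing)\tilde\eta=\ell'(\eta_\varnothing)(\tilde\eta-\eta_\varnothing)\ge L[\tilde z]-L_\varnothing>0.$$

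It therefore vanishes at some $s>0$. Since $\tilde\eta$ has a nonzero slope on $\tilde z$ and $\ell'(\eta^s)1=0$, we have $\ell'(\eta^s)\tilde z=0$. Also $\eta^s$ depends on $\xi'$, so it is not in $\operatorname{span}[\tilde z]$. This gives the second arrow. Lemma 1(iii) gives the first. ∎

**Theorem 1.** If $P$ is admissible and $L_A(P)>L_B(P)$, then the enlarged survey contains a finite chain $A\to A_1\to\cdots\to A_k\to B$. Consequently, every consistent stand-alone criterion satisfies (3).

*Proof.* We construct the last link first. For $s>0$, add the covariate $\eta_A+s\xi$ to $B$. Let $\zeta_s$ be the best predictor in this model, and let $\beta_s$ be the coefficient of the new covariate. By (8) and concavity,

$$\ell'(\eta_B)(\eta_A+s\xi)=\ell'(\eta_B)(\eta_A-\eta_B)\ge L_A-L_B>0.$$

Thus $\beta_s\ne0$ and $\ell(\zeta_s)>L_B$.

Write $\zeta_s=\zeta_s^\circ+\beta_ss\xi$, where $\zeta_s^\circ-\beta_s\eta_A\in\operatorname{span}B$. By compactness, $\zeta_s^\circ$ and $\beta_ss$ are bounded. Hence $\beta_s\to0$, and $\ell(\zeta_s)<\ell(\zeta_s^\circ)\le L_B+o(1)$ as $s\to\infty$. Fix $s$ large enough that $\ell(\zeta_s)<L_A$, and write this predictor as $\zeta=\zeta^\circ+\gamma\xi$. Replacing $\xi$ by $-\xi$ if necessary, we may take $\gamma>0$. Since $\zeta$ is best in a space containing both $\operatorname{span}[\zeta]$ and $\operatorname{span}B$, we have $[\zeta]\to B$.

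Next we join $A$ to $[\zeta]$. Put $c_1=\ell(\zeta)$ and choose $c_0\in(c_1,L_A)$. For $0\le t\le1$, let

$$z_t=(1-t)\eta_A+t\zeta^\circ,\qquad c_t=(1-t)c_0+tc_1.$$

Concavity and (8) give

$$L[z_t]\ge\ell(z_t)\ge(1-t)L_A+t\ell(\zeta^\circ)>c_t>L_\varnothing.$$

By Lemma 1(ii), there is a unique $s(t)>0$ with $L[z_t+s(t)\xi]=c_t$, and $s(1)=\gamma$. By the implicit function theorem, $s(t)$ is continuously differentiable on $[0,1]$. So is the best predictor $\eta_t$ in the model $N_t=[z_t+s(t)\xi]$.

For $t'=t+1/k$, Taylor's theorem gives a constant $c$, independent of $t$ and $k$, such that

$$\ell'(\eta_t)\eta_{t'}=\ell'(\eta_t)(\eta_{t'}-\eta_t)\le-\frac{c_0-c_1}k+\frac c{k^2}.$$

This is negative for large $k$. Lemma 2 then joins $N_{j/k}$ to $N_{(j+1)/k}$ by two arrows, for each $j=0,\dots,k-1$. Lemma 1(iii) gives $A\to N_0$, and $N_1=[\zeta]\to B$. This completes the chain.

Record all the covariates in the chain, and apply (2) to each of its finitely many links. With probability tending to one, the scores increase along the whole chain, so $C(A)<C(B)$. Because $C$ is stand-alone, $\{C(A),C(B)\}$ has the same joint distribution in the original and enlarged surveys. ∎

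**Theorem 2.** Let $P$ be admissible, with $A\to B$. Every consistent stand-alone criterion satisfies (4). The criterion $C(A)=-L_A(\widehat P)$ is consistent and attains equality.

*Proof.* Take any $Q$ with $L_B(Q)>L_A(Q)$, and choose $\eta\in\operatorname{span}B$ with $\ell_Q(\eta)>L_A(Q)$. The mixture $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P$ has the same support as $P$, so it is admissible. The function $L_A$ is finite and convex, being a supremum of linear functions. For small $\varepsilon$, therefore,

$$L_A(Q_\varepsilon)\le(1-\varepsilon)L_A(Q)+\varepsilon L_A(P)<\ell_{Q_\varepsilon}(\eta)\le L_B(Q_\varepsilon).$$

By Theorem 1, $\Pr_{Q_\varepsilon}\{C(B)<C(A)\}\to1$. Then R2 gives $e(C,P)\le KL(Q_\varepsilon,P)$. Letting $\varepsilon\to0$ and taking the infimum over $Q$ proves (4).

A finite convex function is continuous in the relative interior of its domain, so $L_A(\widehat P)\to L_A(P)$ in probability. The unpenalized criterion is thus consistent. Its error event is $\{L_B(\widehat P)>L_A(\widehat P)\}$, and R1 gives equality. ∎

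### A.2 dBIC

We now use the assumptions of section 3.2. For a positive definite matrix $G$, let $d_G$ denote distance in the norm $(z^TGz)^{1/2}$, and put

$$g_G(z)=d_G(z,\mathcal B)^2-d_G(z,\mathcal A)^2,\qquad F_G(\mu)=\min_{g_G(z)\le0}(z-\mu)^TV^{-1}(z-\mu).$$

Write $F_L$ for the case $G=J$ and $F_W$ for the case $G=V^{-1}$. These functions, like $S$, are continuous, homogeneous of degree two, and positive on $\mathcal A\setminus\{0\}$.

The set $\{g_G<0\}$ is dense in $\{g_G\le0\}$. Indeed, if $g_G(z)=0$ and $0\ne\nu\in\mathcal B$, then $g_G(z+t\nu)+g_G(z-t\nu)=2t^2g_G(\nu)<0$ for $t\neq0$.

**Lemma 3.** In the weak-effect limit, $E(P)$, $e(\mathrm{dAIC},P)$, and $e(\mathrm{BIC}_n,P)$ all equal $F_L(\mu)/2+o(|\mu|^2)$, and $e(\mathrm{dBIC},P)=F_W(\mu)/2+o(|\mu|^2)$. The same holds if exponents are defined with a lower limit, or if ties count as errors.

*Proof.* Choose a small closed neighborhood $U$ of $P_0$, within the distributions having the same support. On $U$ the fitted coefficients are continuously differentiable in $Q$, and the information and sandwich matrices for $\theta$ are continuous and nonsingular.

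For a perturbation $\delta$ that sums to zero in each stratum, let $\|\delta\|^2=\sum_ha_h\sum_r\delta_h(r)^2/P_{0h}(r)$. As $P\to P_0$ and $\delta\to0$,

$$KL(P+\delta,P)=\tfrac12\|\delta\|^2+o(\|\delta\|^2),\qquad \theta(P+\delta)=\theta(P)+\Gamma\delta+o(\|\delta\|). \tag{9}$$

Here $\Gamma\delta=\sum_ha_h\sum_r\delta_h(r)\psi(r)$, where $\psi(r)$ is the $\theta$-part of the inverse information matrix times the weighted score total of $r$, evaluated at $P_0$. We have $\Gamma\Gamma^*=\sum_ha_h\operatorname{Cov}_h(\psi)=V$. The minimum of $\|\delta\|^2$ subject to $\Gamma\delta=z$ is therefore $z^TV^{-1}z$, attained at $\delta=\Gamma^*V^{-1}z$.

Let $\phi_L(Q)=2\{L_A(Q)-L_B(Q)\}$, and let $\phi_W(Q)$ be the limit of $(W_B-W_A)/n$ under $Q$. The profile log-likelihood is maximized at $\theta(Q)$, its Hessian near zero tends to $-J$, and its maximizers over $\mathcal A$ and $\mathcal B$ tend to zero as $Q\to P_0$. A Wald statistic is $n$ times a squared distance in the inverse sandwich metric. Thus, in both cases and with the corresponding $G$,

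$$\phi(Q)=g_G(\theta(Q))+o(|\theta(Q)|^2)\qquad(Q\to P_0). \tag{10}$$

We claim that the infima of $KL(Q,P)$ over $\{Q\in U:\phi<0\}$ and $\{Q\in U:\phi\le0\}$ both equal $F_G(\mu)/2+o(|\mu|^2)$. It suffices to consider sequences along which $\mu/|\mu|\to\bar\mu$.

For the upper bound, take $z$ with $g_G(z)<0$ and set $Q=P+|\mu|\Gamma^*V^{-1}(z-\bar\mu)$. By (9) and (10), eventually $Q$ is interior to $U$ and $\phi(Q)<0$, while

$$KL(Q,P)/|\mu|^2\to\tfrac12(z-\bar\mu)^TV^{-1}(z-\bar\mu).$$

The density noted above now gives the upper bound.

For the lower bound, suppose that $\phi(Q)\le0$ and $KL(Q,P)=O(|\mu|^2)$. Pinsker's inequality gives $\|Q-P\|=O(|\mu|)$. Along a subsequence, $\theta(Q)/|\mu|\to z$, and $g_G(z)\le0$ by (10). Then (9) gives $\liminf KL(Q,P)/|\mu|^2\ge F_G(\bar\mu)/2$. This proves the claim.

Outside $U$, $KL(Q,P)$ is bounded away from zero for $P$ near $P_0$. The expansion of $E(P)$ follows. By R1, samples with $\widehat P\notin U$ can also be ignored, however the criteria are defined on them.

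On $\{\widehat P\in U\}$ all the penalties are $O(\log n)$. For each of the three criteria, uniformly on this event,

$$C(B)-C(A)=n\{k(\widehat P)\phi(\widehat P)+o(1)\},$$

where the positive continuous factor $k$ accounts for the scaling of the weights. By R1 and compactness, the lower exponent, with ties counted as errors, is at least the infimum over $\{\phi\le0\}$. By R2, the upper exponent is at most $KL(Q,P)$ for each interior $Q$ with $\phi(Q)<0$. The claim completes the proof. ∎

The next lemma uses two published results. The Kantorovich inequality (Horn and Johnson 2013, section 7.4) states that a symmetric $J$ with eigenvalues in $[1,\kappa]$ satisfies

$$(d^TJd)^2\ge\frac{4\kappa}{(1+\kappa)^2}(d^Td)(d^TJ^2d).$$

The S-lemma (Pólik and Terlaky 2007) implies that, for quadratic polynomials $f$ and $g$ with $g$ somewhere negative, $\inf\{f:g\le0\}=\sup_{\lambda\ge0}\inf(f+\lambda g)$.

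**Lemma 4.** For $\mu\in\mathcal A$,

$$F_W\ge\frac S4,\qquad \frac{\kappa S}{(1+\kappa)^2}\le F_L\le S.$$

If $\dim\mathcal A=\dim\mathcal B$, then also $F_W\le\frac12(1+\kappa)F_L$.

*Proof.* Choose coordinates in which $V=I$, and rescale $J$ so that its eigenvalues lie in $[1,\kappa]$. Let $\Pi_A$ and $\Pi_B$ be the orthogonal projections onto $\mathcal A^\perp$ and $\mathcal B^\perp$. Write $z=\mu+q$ and $b=\Pi_B\mu$, so that $S=|b|^2$.

The constraint defining $F_W$ is $|b+\Pi_Bq|\le|\Pi_Aq|$. It implies $|b|\le2|q|$, so $F_W\ge S/4$. Every point of $\mathcal B$ satisfies $g_J\le0$, so $F_L\le S$.

If $g_J(z)\le0$, some $\nu\in\mathcal B$ is at least as close to $z$ as $\mu$ is in the $J$-norm. With $d=\nu-\mu$, this says that $2q^TJd\ge d^TJd$. The Cauchy–Schwarz and Kantorovich inequalities give

$$|q|^2\ge\frac{(d^TJd)^2}{4\,d^TJ^2d}\ge\frac{\kappa|d|^2}{(1+\kappa)^2}\ge\frac{\kappa S}{(1+\kappa)^2}.$$

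For the last assertion, define

$$h_\gamma(\lambda)=\inf_q\Big\{|q|^2-\lambda|\Pi_Aq|^2+\frac\lambda\gamma|b+\Pi_Bq|^2\Big\}.$$

Since $g_J(z)\le0$ implies $|b+\Pi_Bq|^2\le\kappa|\Pi_Aq|^2$, we have $F_L\ge h_\kappa(\lambda)$ for all $\lambda\ge0$. The S-lemma gives $F_W=\sup_{\lambda\ge0}h_1(\lambda)$.

We may restrict this supremum to $0<\lambda<1$. To see why, note that $\Pi_B$ maps $\mathcal A^\perp$ into $\mathcal B^\perp$, and these spaces have the same dimension. If the map is bijective, choose $q\in\mathcal A^\perp$ with $\Pi_Bq=-b$. Otherwise, choose a large $q$ in its kernel. In either case, $h_1(\lambda)\le0$ for $\lambda>1$. Also, $h_1$ is concave with $h_1(0)=0$, so $h_1(\lambda)\ge\lambda h_1(1)$ on $(0,1)$ and the endpoints add nothing.

For $0<\lambda<1$, we have $(I-\lambda\Pi_A)^{-1}=I+\lambda\Pi_A/(1-\lambda)$. Completing the square gives

$$h_\gamma(\lambda)=b^T\Big\{\Big(1+\frac\gamma\lambda\Big)I+\frac\lambda{1-\lambda}\Pi_B\Pi_A\Pi_B\Big\}^{-1}b. \tag{11}$$

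Put $c=(1+\kappa)/2$ and $\tilde\lambda=2\kappa\lambda/\{1+\kappa+(\kappa-1)\lambda\}$, which lies in $(0,1)$. Then

$$1+\frac\kappa{\tilde\lambda}=c\Big(1+\frac1\lambda\Big),\qquad \frac{\tilde\lambda}{1-\tilde\lambda}=\frac{2\kappa}{1+\kappa}\,\frac\lambda{1-\lambda}\le c\,\frac\lambda{1-\lambda}.$$

Since $\Pi_B\Pi_A\Pi_B$ is positive semidefinite, (11) gives $F_L\ge h_\kappa(\tilde\lambda)\ge h_1(\lambda)/c$. Taking the supremum over $\lambda$ finishes the proof. ∎

Combining Lemmas 3 and 4 gives the following.

**Theorem 3.** Under the assumptions of section 3.2, (5) and (6) hold in the weak-effect limit. If $p_A=p_B$, so does (7).

It remains to show that the constants cannot be improved.

**Theorem 4.** For every $\kappa>1$, the design of section 4.1 has pairs of one-covariate models, and weak-effect sequences, with the following properties.

(i) For one pair, $e(\mathrm{dBIC},P)/E(P)\to(1+\kappa)/2$.

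(ii) For a second pair, $E(P)/S\to\kappa/\{2(1+\kappa)^2\}$.

(iii) For each $\varepsilon>0$, there is a pair, and there are two populations with the same signal $S$ but opposite true models, such that every selection rule has error probability at least $\exp\{-n(1/8+\varepsilon)S\}$ in one of them, for all large $n$.

*Proof.* Any $\kappa>1$ can be obtained by choosing $m$ and $\tau$. Since $V$ is nonsingular, $\Gamma$ is onto. By the inverse function theorem, each small $\mu$ equals $\theta(P_\mu)$ for some $P_\mu=P_0+\Gamma^*V^{-1}\mu+o(|\mu|)$.

In each case below, $M=A\cup B$ has the same span as $\{u,v\}$. We use the coefficients of $u$ and $v$ as coordinates, and omit the common factor $m$ from squared distances. The squared $V^{-1}$-distance from $\mu$ to the line $f^Tz=0$ is then $(f^T\mu)^2/(f_1^2+\kappa f_2^2)$.

(i) Take $A=\{u\}$, $B=\{v\}$, and $\mu=(t,0)$, so that $S=t^2$. The constraints defining $F_L$ and $F_W$ are $|z_2|\ge|z_1|$ and $|z_2|\ge\sqrt\kappa\,|z_1|$. Hence $F_L=t^2/(1+\kappa)$ and $F_W=t^2/2$. Apply Lemma 3.

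(ii) Take $A=\{\kappa u+v\}$, $B=\{u+\kappa v\}$, and $\mu=t(\kappa,1)$. The constraint defining $F_L$ is again $|z_2|\ge|z_1|$. Hence

$$F_L=\frac{t^2(\kappa-1)^2}{1+\kappa},\qquad S=\frac{t^2(\kappa^2-1)^2}{\kappa^2+\kappa},\qquad\frac{F_L}S=\frac\kappa{(1+\kappa)^2}.$$

Apply Lemma 3 again.

(iii) Take two lines $\mathcal A$ and $\mathcal B$ at a small angle $\omega$ in the $V^{-1}$-metric, with points $\mu_A$ and $\mu_B$ of length $t$ on them at that angle. Both have signal $S=t^2\sin^2\omega$. Let $Q$ be the population corresponding to their midpoint. By (9), as $t\to0$, both $KL(Q,P_{\mu_A})$ and $KL(Q,P_{\mu_B})$ are asymptotic to

$$\tfrac12t^2\sin^2(\omega/2)=\frac{S}{8\cos^2(\omega/2)}.$$

Choose $\omega$ and then $t$ small enough that both divergences are below $(1/8+\varepsilon)S$. For each $n$, any rule selects one of the models with $Q$-probability at least $1/2$. That selection is an error in one of the two populations, and R2 gives the result. ∎
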